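\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\Om}{{\Omega}}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[The Cram\'er-Rao inequality via Dini's theorem]
{The Cram\'er-Rao inequality on singular statistical models via Dini's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Cram\'er-Rao inequality of Jost, L\^e and
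Schwachh\"ofer for $\varphi$-regular estimators on $2$-integrable statistical
models, which may be singular, infinite dimensional and undominated. The mean of
a bounded function is differentiable by the definition of a model, and Dini's
theorem shows that the truncations of a regular function can be differentiated
term by term. No dominating measure, weak convergence or remainder estimate is
needed. With one more identity the proof starts directly from the continuity of
the Fisher metric, and then it uses no square roots of measures.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Cram\'er-Rao inequality bounds the variance of an estimator from below by
the squared length of the differential of its mean. In its classical form this
length is computed by inverting the Fisher matrix, which is impossible at some
points of many common models, mixtures for instance. Jost, L\^e and
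Schwachh\"ofer \cite[Theorem 4.4]{JLS2017} removed this restriction by dividing
out the kernel of the Fisher metric. Their theorem holds on every $2$-integrable
model over a Banach manifold, for features with values in any topological vector
space, and for all estimators with locally bounded second moments.

The only real difficulty in the theorem is to differentiate the mean of an
unbounded function $f$ under the integral sign. The earlier proofs known to us
compare the square roots of the densities at two nearby parameter values. They
control the error either by weak convergence \cite{JLS2017} or by estimating the
remainder of an expansion \cite{IH1981, Pollard2005}, see Subsection
\ref{subs:compare}.

Here we compare $f$ with its truncations at one and the same parameter value.
The means of the truncations are $C^1$-functions, since a model is a $C^1$-map
for the total variation norm. The error in their derivatives is bounded by the
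Fisher information carried by the set $\{|f|>n\}$, and Dini's theorem sends it
to zero uniformly along a curve. This gives the theorem of \cite{JLS2017} in its
full generality. We take the definitions from that paper and use none of its
results.

The plan is the following. Section \ref{sec:models} contains the definitions.
In Section \ref{sec:regular} we differentiate the mean, and in Section
\ref{sec:CR} we deduce the inequality and discuss earlier work. The proof of the
main theorem consists of Propositions \ref{prop:diff} and \ref{prop:var}.

\medskip

{\bf Notations}. We write $\Ss(\Om)$ for the Banach space of finite signed
measures on a measurable space $\Om$, with the total variation norm,
$\Pp(\Om)$ for the subset of probability measures, and $\chi_B$ for the
indicator function of a set $B$. The letter $I$ stands for a compact interval,
at whose endpoints derivatives are one-sided.

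\section{$2$-integrable statistical models and their Fisher metric}
\label{sec:models}

In this section we recall the setting of \cite{JLS2017, AJLS2017}. Later on we
need only two immediate consequences of the definitions, the inequality
(\ref{eq:score}) and the formula (\ref{eq:dual}).

\subsection{$2$-integrability}\label{subs:int}

The Hilbert space $\Ss^{1/2}(\Om)$ consists of the expressions $a\nu^{1/2}$,
where $\nu$ is a finite measure and $a\in L^2(\Om,\nu)$, with the identification
$a\nu^{1/2}=a\,(d\nu/d\lambda)^{1/2}\lambda^{1/2}$ for $\nu\ll\lambda$. Its norm
is $\|a\nu^{1/2}\|=\|a\|_{L^2(\Om,\nu)}$. Any two elements can be written with
the same $\nu$, and $(a\nu^{1/2})\cdot(b\nu^{1/2}):=ab\,\nu$ is a bounded
bilinear map to $\Ss(\Om)$. Multiplication by $\chi_B$ is a linear contraction
of $\Ss^{1/2}(\Om)$.

\begin{definition}\label{def:model}
(\cite[Definitions 2.1, 2.6]{JLS2017}) Let $P$ be a Banach manifold, possibly
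with boundary. A Fr\'echet-$C^1$-map $\pb:P\to\Ss(\Om)$ with values in
$\Pp(\Om)$ defines a {\em statistical model} $(P,\Om,\pb)$. The model is
{\em $2$-integrable} if $\pb^{1/2}:P\to\Ss^{1/2}(\Om)$ is a Fr\'echet-$C^1$-map
as well.
\end{definition}

For $X\in T_\xi P$, the {\em logarithmic derivative} $\partial_X\log\pb$ is the
density of $d\pb(X)$ with respect to $\pb(\xi)$. On a $2$-integrable model write
$\pb^{1/2}(\xi)=a\nu^{1/2}$ and $d\pb^{1/2}(X)=b\nu^{1/2}$. Then
$\pb(\xi)=a^2\nu$, and $d\pb(X)=2ab\,\nu$ by the product rule. So
$\partial_X\log\pb$ exists and equals $2b/a$ on $\{a>0\}$. Hence, for every
measurable $B\subset\Om$,
\begin{equation}\label{eq:score}
\|\chi_B\,\partial_X\log\pb\|_{L^2(\Om,\pb(\xi))}
\le 2\,\|\chi_B\,d\pb^{1/2}(X)\| .
\end{equation}
Taking $B=\Om$ we see that the {\em Fisher metric}
\[
\g_\xi(X,Y):=\E_{\pb(\xi)}(\partial_X\log\pb\cdot\partial_Y\log\pb)
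\]
is a bounded, positive semi-definite bilinear form on $T_\xi P$.

\subsection{The reduced Fisher metric and its inverse}\label{subs:reduced}

The form $\g_\xi$ induces an inner product $\hat\g$, the {\em reduced Fisher
metric}, on the {\em essential tangent space}
$\hat T_\xi P:=T_\xi P/\ker\g_\xi$. Its inverse $\hat\g^{-1}$ is the inner
product on the dual of the Hilbert completion of $\hat T_\xi P$. Thus a linear
form $\alpha$ on $T_\xi P$ defines an element of this dual exactly when
$\alpha(X)^2\le c\,\g_\xi(X,X)$ for some constant $c$ and all $X$. In that case,
by the definition of a dual norm,
\begin{equation}\label{eq:dual}
\|\alpha\|^2_{\hat\g^{-1}}
=\min\{c\ge0 \;:\; \alpha(X)^2\le c\,\g_\xi(X,X)\text{ for all }X\in T_\xi P\}.
\end{equation}

\section{Regular functions and the derivative of their mean}\label{sec:regular}

In this section we justify differentiation under the integral sign (Proposition
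\ref{prop:diff}). We then show that the same proof works if one assumes the
continuity of the Fisher metric instead of $2$-integrability (Proposition
\ref{prop:fisher}). We use two facts from calculus, cf.\ \cite[Theorems 7.13,
7.17]{Rudin1976}.

\begin{itemize}
\item[(D)] (Dini) If continuous, or merely upper semicontinuous, functions
$u_n:I\to\R$ decrease pointwise to $0$, then they converge uniformly. Indeed, the
open sets $\{u_n<\varepsilon\}$ increase and cover $I$, so one of them is $I$.
\item[(T)] If $m_n\in C^1(I)$, $m_n\to m$ pointwise and $m_n'\to u$ uniformly,
then $m\in C^1(I)$ and $m'=u$.
\end{itemize}

\subsection{Differentiation under the integral sign}\label{subs:diff}

\begin{definition}\label{def:regular}
(\cite[Definition 3.2]{JLS2017}) A measurable function $f:\Om\to\R$ is
{\em regular} if $\xi\mapsto\E_{\pb(\xi)}(f^2)$ is finite and locally bounded on
$P$.
\end{definition}

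Along a $C^1$-curve $(\xi_t)_{t\in I}$ in $P$ we put $\mu_t:=\pb(\xi_t)$ and
$\ell_t:=\partial_{\dot\xi_t}\log\pb$, so that $\dot\mu_t=\ell_t\mu_t$. We write
$\E_t$ and $\|\cdot\|_t$ for the expectation and the $L^2$-norm with respect to
$\mu_t$.

\begin{proposition}\label{prop:diff}
Let $f$ be a regular function for a $2$-integrable statistical model
$(P,\Om,\pb)$. Along every $C^1$-curve $(\xi_t)_{t\in I}$ the mean $\E_t(f)$ is a
$C^1$-function of $t$, with derivative $\E_t(f\ell_t)$.
\end{proposition}

\begin{proof}
Since $I$ is compact, $C:=\sup_{t\in I}\|f\|_t$ is finite. Put
\[
B_n:=\{|f|>n\},\qquad f_n:=f-f\chi_{B_n},\qquad m_n(t):=\E_t(f_n).
\]
Then $m_n(t)\to\E_t(f)$ for each $t$, by dominated convergence. Integration of
the bounded function $f_n$ is a bounded linear functional on $\Ss(\Om)$.
Therefore $m_n\in C^1(I)$ and $m_n'(t)=\int f_n\,d\dot\mu_t=\E_t(f_n\ell_t)$. The
Cauchy-Schwarz inequality and (\ref{eq:score}) give
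\begin{equation}\label{eq:main}
|\E_t(f\ell_t)-m_n'(t)|\le C\,\|\chi_{B_n}\ell_t\|_t
\le 2C\,\|\chi_{B_n}\,d\pb^{1/2}(\dot\xi_t)\| .
\end{equation}
The last expression is continuous in $t$, because $\pb^{1/2}$ is a $C^1$-map. For
each $t$ it decreases to $0$, because $B_n\downarrow\emptyset$. By (D) it tends
to $0$ uniformly, and (T) completes the proof.
\end{proof}

Applied to line segments in a chart, the proposition says that
$m(\xi):=\E_{\pb(\xi)}(f)$ is G\^ateaux-differentiable, with
\begin{equation}\label{eq:diff}
d_\xi m(X)=\E_{\pb(\xi)}(f\,\partial_X\log\pb).
\end{equation}
The right hand side is linear in $X$, and it is bounded since $\g_\xi$ is. At a
boundary point the segments give (\ref{eq:diff}) for the inward directions. These
span $T_\xi P$, so they determine $d_\xi m$.

\subsection{Models with a continuous Fisher metric}\label{subs:fisher}

This subsection is not needed for Theorem \ref{thm:CR}. In practice one often
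checks, instead of $2$-integrability, the condition
\begin{itemize}
\item[(F)] $\partial_X\log\pb$ exists and is square integrable for every
$X\in TP$, and $X\mapsto\g(X,X)$ is continuous on $TP$.
\end{itemize}
That (F) implies $2$-integrability is the hard part of \cite[Theorem
2.7]{JLS2017}. For the Cram\'er-Rao inequality this implication can be avoided.

\begin{proposition}\label{prop:fisher}
Proposition \ref{prop:diff}, and with it (\ref{eq:diff}), holds for every
statistical model satisfying {\rm (F)}.
\end{proposition}

\begin{proof}
We stop at the first inequality in (\ref{eq:main}). The functions
$t\mapsto\|\chi_{B_n}\ell_t\|_t^2$ decrease pointwise to $0$, so in order to
apply (D) and (T) we only have to see that they are upper semicontinuous. Let $h$
range over the bounded measurable functions vanishing on $B_n$. Then
\begin{equation}\label{eq:inf}
\|\chi_{B_n}\ell_t\|_t^2=\inf_h\|\ell_t-h\|_t^2
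=\inf_h\Big(\g(\dot\xi_t,\dot\xi_t)-2\int h\,d\dot\mu_t+\int h^2\,d\mu_t\Big),
\end{equation}
the infimum being approached by truncations of $(1-\chi_{B_n})\ell_t$. For each
$h$ the bracket is continuous in $t$, and an infimum of continuous functions is
upper semicontinuous.
\end{proof}

\begin{example}\label{ex:bounded}
Continuity in (F) cannot be relaxed to local boundedness. On $\Om=\R$ consider
\[
\pb(t):=(1-t^2)\,\delta_0+|t|^3e^{-tx}\chi_{\{tx>0\}}\,dx,\qquad |t|<1 .
\]
This map is $C^1$ for $t\ne0$. Near $0$ we have $\|\pb(t)-\pb(0)\|_{TV}=2t^2$ and
$\|\dot\pb(t)\|_{TV}=O(|t|)$, so it is a statistical model with $\dot\pb(0)=0$.
Its Fisher information is $5+4t^2/(1-t^2)$ for $t\neq0$ and vanishes at $0$. The
function $f(x)=x$ satisfies $\E_t(f^2)\le2$ and $\E_t(f)=t$. Hence
(\ref{eq:diff}) fails at $t=0$, and so does the Cram\'er-Rao inequality, since
the variance of $f$ vanishes there.
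\end{example}

\section{The Cram\'er-Rao inequality}\label{sec:CR}

In this section we obtain the theorem of Jost, L\^e and Schwachh\"ofer (Theorem
\ref{thm:CR}) from (\ref{eq:diff}) by the usual Cauchy-Schwarz argument. Then we
write it in coordinates and compare our proof with the earlier ones.

\subsection{Mean and variance of an estimator}\label{subs:est}

Let $V$ be a real topological vector space with dual $V^*$, let $\varphi:P\to V$
be any map, and put $\varphi^l:=l\circ\varphi$ for $l\in V^*$. An estimator
$\hat\sigma:\Om\to P$ is {\em $\varphi$-regular} if $\varphi^l\circ\hat\sigma$ is
regular for every $l\in V^*$. This includes the requirement
$\hat\sigma\in L^2_\varphi(P,\Om)$ of \cite{JLS2017}. The {\em mean} and the
{\em variance} of $\hat\sigma$ are given, for $l,k\in V^*$, by
\begin{align*}
\varphi^l_{\hat\sigma}(\xi)&:=\E_{\pb(\xi)}(\varphi^l\circ\hat\sigma),\\
V^\varphi_{\pb(\xi)}[\hat\sigma](l,k)&:=
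\E_{\pb(\xi)}\big[(\varphi^l\circ\hat\sigma-\varphi^l_{\hat\sigma}(\xi))
(\varphi^k\circ\hat\sigma-\varphi^k_{\hat\sigma}(\xi))\big].
\end{align*}

\subsection{The general inequality}\label{subs:cr}

\begin{proposition}\label{prop:var}
Let $f$ be a regular function for a $2$-integrable statistical model
$(P,\Om,\pb)$, and let $m$ be its mean. At each $\xi\in P$ the form $d_\xi m$
vanishes on $\ker\g_\xi$, is bounded with respect to $\hat\g$, and satisfies
\[
\|d_\xi m\|^2_{\hat\g^{-1}}\le\E_{\pb(\xi)}\big[(f-m(\xi))^2\big].
\]
\end{proposition}

\begin{proof}
Fix $\xi$ and put $c:=m(\xi)$. The function $f-c$ is regular, and its mean $m-c$
has the same differential as $m$. By (\ref{eq:diff}) and the Cauchy-Schwarz
inequality, for all $X\in T_\xi P$,
\[
d_\xi m(X)^2=\big(\E_{\pb(\xi)}[(f-c)\,\partial_X\log\pb]\big)^2
\le\E_{\pb(\xi)}\big[(f-c)^2\big]\;\g_\xi(X,X).
\]
In view of (\ref{eq:dual}), this gives all three assertions.
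\end{proof}

\begin{theorem}[{Cram\'er-Rao inequality, \cite[Theorem 4.4]{JLS2017}}]
\label{thm:CR}
Suppose that $(P,\Om,\pb)$ is a $2$-integrable statistical model and that
$\hat\sigma$ is a $\varphi$-regular estimator for a map $\varphi:P\to V$. Then at
every $\xi\in P$ the symmetric bilinear form
\[
(\hat\g^\varphi_{\hat\sigma})^{-1}(\xi)(l,k):=
\la d_\xi\varphi^l_{\hat\sigma},d_\xi\varphi^k_{\hat\sigma}\ra_{\hat\g^{-1}}
\]
on $V^*$ is well defined, and
$V^\varphi_{\pb(\xi)}[\hat\sigma]-(\hat\g^\varphi_{\hat\sigma})^{-1}(\xi)$ is
positive semi-definite.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:var} to $f=\varphi^l\circ\hat\sigma$, which depends
linearly on $l\in V^*$.
\end{proof}

By Proposition \ref{prop:fisher}, the theorem also holds, with the same proof,
when $2$-integrability is replaced by (F).

\subsection{The finite dimensional case}\label{subs:classical}

Let $P$ be open in $\R^d$ and $V=\R^r$. Denote by $G$ the Fisher matrix at $\xi$
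and by $J$ the Jacobian matrix of the mean of $\varphi\circ\hat\sigma$.
Diagonalizing $G$ in (\ref{eq:dual}), we can write Theorem \ref{thm:CR} as
\[
\ker G\subset\ker J\qquad\text{and}\qquad
V^\varphi_{\pb(\xi)}[\hat\sigma]\ge J\,G^{+}J^T,
\]
where $G^+$ is the Moore-Penrose inverse. If $\varphi$ is the inclusion of $P$ in
$\R^d$ and $\hat\sigma$ is unbiased, then $J$ is the unit matrix. In that case
$G$ is invertible and the bound is the classical one, $G^{-1}$.

\subsection{Comparison with earlier proofs}\label{subs:compare}

\

(A) {\em The proof of Jost, L\^e and Schwachh\"ofer.} Formula (\ref{eq:diff}) is
the case $k=2$ of \cite[Proposition 3.3]{JLS2017}. Its proof there constructs a
measure dominating the curve and modifies it to make $f$ square integrable. It
shows that $fp_t^{1/2}$ converges weakly, where $p_t$ is the density, and pairs
this with the strongly convergent derivative of $p_t^{1/2}$. Finally it extends
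an integral identity from bounded to unbounded functions. Of these steps we keep
only the approximation by bounded functions, since the others become unnecessary
once that approximation is seen to converge in $C^1(I)$. The pre-gradients and
the orthogonal projection of \cite{JLS2017} are replaced by (\ref{eq:dual}),
which is only a change of language. The theorem also appears in
\cite[Theorem 5.7]{AJLS2017}, and L\^e \cite{Le2019} has extended it to
diffeological models.

\medskip

(B) {\em The proof by differentiability in quadratic mean.} The shortest earlier
route to (\ref{eq:diff}) that we know is a lemma of Ibragimov and Has'minskii
\cite[Lemma 7.2, p.~67]{IH1981}, as adapted by Pollard \cite{Pollard2005}. See
also \cite[Lemma 1]{Janssen2003} and, for bounded $f$, \cite[Lemma 6]{GS2024}.
One writes $s_t=p_t^{1/2}=s_0+t\dot s_0+r_t$ and expands $\int f(s_t^2-s_0^2)$.
Each error term must then be shown to be $o(t)$. For the quadratic terms this is
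done by splitting $\Om$ according to the size of $|f|$ and estimating the two
parts separately.

The idea of cutting at a level of $|f|$ and using the Cauchy-Schwarz inequality
on the tail belongs to that argument. We apply it to derivatives rather than to
increments. As a result there is no expansion and no remainder $r_t$, nothing has
to be estimated on $\{|f|\le n\}$, and the level $n$ need not be coordinated with
a limit $t\to0$. The single estimate (\ref{eq:main}) gives both the existence and
the continuity of the derivative. On the other hand, Pollard's and Janssen's
versions need differentiability at one point only. Our proof uses the continuity
of the derivative, which is part of the hypothesis of Theorem \ref{thm:CR}, and
it does not recover those pointwise statements.

\medskip

(C) {\em Proofs from the continuity of the Fisher metric.} Under (F), both (A)
and (B) must be preceded by a proof that $\pb^{1/2}$ is differentiable. In
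\cite[Theorem 2.7]{JLS2017} this takes several pages and uses the Radon-Riesz
theorem, a regularization of the densities and duality. For pointwise smooth
densities it is a classical criterion, see \cite{BKRW1998}. Here the identity
(\ref{eq:inf}) takes its place. That identity is a variant of Huber's description
of the Fisher information as a supremum over test functions \cite[Definition 4.1,
Theorem 4.2]{Huber1981}, see also \cite{Ruckdeschel2010}, which is a standard
source of semicontinuity. A related use of continuity, to make the information
integral converge uniformly for smooth densities, occurs in Borovkov's treatment
of his condition (R) \cite{Borovkov1998}.

\medskip

The arguments of \cite{IH1981, Pollard2005, Borovkov1998} are described here from
memory and from the account in \cite{GS2024}. None of our proofs depends on them.

\subsection{Conclusion}\label{subs:conclusion}

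Theorem \ref{thm:CR} and formula (\ref{eq:diff}) are known results. What this
note adds concerns their proof.

\begin{enumerate}
\item The analysis behind the Cram\'er-Rao inequality on singular models reduces
to the estimate (\ref{eq:main}), Dini's theorem and term by term differentiation.
\item Starting from a continuous Fisher metric costs only the identity
(\ref{eq:inf}). The proof then needs neither the space $\Ss^{1/2}(\Om)$ nor the
characterization of $2$-integrable models.
\end{enumerate}

\begin{thebibliography}{Ruckdeschel2010}

\bibitem[AJLS2017]{AJLS2017}{\sc N. Ay, J. Jost, H. V. L\^e and
L. Schwachh\"ofer}, Information Geometry, Springer, 2017.

\bibitem[BKRW1998]{BKRW1998}{\sc P. Bickel, C. A. J. Klaassen, Y. Ritov and
J. A. Wellner}, Efficient and Adaptive Estimation for Semiparametric Models,
Springer, 1998.

\bibitem[Borovkov1998]{Borovkov1998}{\sc A. A. Borovkov}, Mathematical
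Statistics, Gordon and Breach, 1998.

\bibitem[GS2024]{GS2024}{\sc E. Gassiat and G. Stoltz}, The van Trees inequality
in the spirit of H\'ajek and Le Cam, arXiv:2402.06431.

\bibitem[Huber1981]{Huber1981}{\sc P. J. Huber}, Robust Statistics, Wiley, 1981.

\bibitem[IH1981]{IH1981}{\sc I. A. Ibragimov and R. Z. Has'minskii}, Statistical
Estimation: Asymptotic Theory, Springer, 1981.

\bibitem[Janssen2003]{Janssen2003}{\sc A. Janssen}, A nonparametric Cram\'er-Rao
inequality for estimators of statistical functionals, Statistics \& Probability
Letters, 64 (2003), 347-358.

\bibitem[JLS2017]{JLS2017}{\sc J. Jost, H. V. L\^e and L. Schwachh\"ofer}, The
Cram\'er-Rao inequality on singular statistical models I, arXiv:1703.09403.

\bibitem[Le2019]{Le2019}{\sc H. V. L\^e}, Diffeological statistical models, the
Fisher metric and probabilistic mappings, arXiv:1912.02090.

\bibitem[Pollard2005]{Pollard2005}{\sc D. Pollard}, Lecture notes on Hellinger
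differentiability, 2001 and 2005, as cited in \cite{GS2024}.

\bibitem[Ruckdeschel2010]{Ruckdeschel2010}{\sc P. Ruckdeschel}, Fisher
information in group-type models, arXiv:1005.1027.

\bibitem[Rudin1976]{Rudin1976}{\sc W. Rudin}, Principles of Mathematical
Analysis, third edition, McGraw-Hill, 1976.

\end{thebibliography}
\end{document}
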